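# Randomly Perturbed Newton Method for Lipschitz Equations without Semismoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze an inexact Newton iteration for locally Lipschitz equations in which each step is damped in proportion to the Jacobian determinant and perturbed by Gaussian noise. For suitably coupled parameters, the function values follow a straight line with high probability, up to an error that involves no modulus of continuity of the Jacobian. Two convergence results follow, and neither needs semismoothness. First, if the initial level set is bounded and the weak Jacobian is coherently oriented at each of its points, then a parameter-free version converges almost surely and R-linearly. The convergence is superlinear if the mapping is semismooth at the limit and the forcing terms tend to zero. Second, if the mapping is proper and positively oriented merely at the preimages of the starting value, then the iteration with exact steps reaches any prescribed small residual with high probability, in spite of folds and singular Jacobians. Both results come with explicit bounds on the number of steps.

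**Key Words.** Lipschitz mappings, weak Jacobians, coherent orientation, inexact Newton methods, random perturbations, global convergence.

## 1. Introduction

Let $F:R^n\to R^n$, $n\ge2$, be locally Lipschitz. Our subject is the equation

$$F(x)=0. \tag{1}$$

Xu and Glover (Ref. 1) proposed to solve (1) by an inexact Newton method whose iterates are perturbed, for instance at random, so that the ordinary Jacobian $JF$ exists at each of them. Their Theorem 3.1 gives local linear convergence for small forcing terms, provided that $F$ is semismooth at the solution and its weak Jacobian there is nonsingular. Their global result, Theorem 5.2, is conditional. It assumes that the algorithm never breaks down and that the forcing terms satisfy $\sum(1-\eta_k)=\infty$, and the implementation of that algorithm is left open.

Semismoothness, or an approximation property like it, underlies the local theory of nonsmooth Newton methods (Refs. 2–5). Kummer (Ref. 2) showed that Newton's method can fail without it. Later work has treated generalized equations (Ref. 6) and replaced nonsingularity by an error bound (Ref. 7), while retaining a property of this kind. The global methods of Han, Pang, and Rangaraj (Ref. 8) and of Ralph (Ref. 9) need an iteration function or a first-order model with additional properties. Methods for general Lipschitz minimization (Refs. 10–11), applied to $\|F\|$, aim at Clarke stationary points, which need not solve (1). Huynh and Engquist (Ref. 12) prove almost sure convergence of a Newton method with Gaussian noise for nonconvex minimization on bounded domains.

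For smooth mappings, the global Newton methods of Branin, Smale, and Hirsch and Smale (Refs. 13–15) pass through singular Jacobians by following the adjugate field $-\operatorname{adj}JF(x)F(x)$. Their justification rests on Sard's theorem, which is not available for Lipschitz mappings. Continuation methods for nonsmooth equations work instead with smoothings (Ref. 16) or triangulations (Ref. 17).

We show that random perturbation can replace both semismoothness and Sard's theorem. For a fixed right-hand side $y$, consider

$$z_{j+1}=z_j+t_js_j+\sigma\xi_j,\qquad JF(z_j)s_j\approx-y,\qquad t_j=h\det JF(z_j), \tag{2}$$

where the $\xi_j$ are standard Gaussian vectors. No single step of (2) need be predicted by the linear model. However, these step lengths make the drift divergence free, and we prove that the linearization errors then nearly cancel over many steps. This has the following consequences.

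(a) Suppose that, wherever $JF$ exists, $\|JF\|\le L$, $\|JF^{-1}\|\le C$, and $\det JF$ is positive and varies by a factor of at most $\Delta$. Put $K=LC\Delta$. Then the restarted iteration (2), with forcing terms up to $1/(64K)$ and no line search, converges linearly in expectation from every point of differentiability. It needs $O(nK^4\Delta\log(nK))$ steps per digit (Theorem 4.1).

(b) If the initial level set is bounded and the weak Jacobian is coherently oriented on it, then a version that uses no problem constants almost surely never breaks down and converges R-linearly (Theorem 4.2). Locally, coherent orientation at the solution suffices (Corollary 4.1). The superlinear rate of Ref. 1 is retained in the semismooth case.

(c) If $F$ is proper and positively oriented at the preimages of $F(x_0)$, then (2) with exact steps reaches any prescribed small residual with high probability (Theorem 5.1). No nonsingularity is assumed elsewhere. For mappings with folds and uniformly nonsingular Jacobians, the number of steps needed for a residual of order $\epsilon$ is polynomial in $n$, $K$, $\|F(x_0)\|/\epsilon$, and the number of preimages of a point (Corollary 5.1).

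We know of no earlier result of these kinds for an iteration that uses only pointwise Jacobians of a general Lipschitz mapping. Convergence alone could be obtained by blind search, so the substance lies in the bounds. These have large constants. They can also be exponential in $n$, since $\Delta$ and the volume parameter of Theorem 5.1 can be. We make no claim of practical efficiency.

The adjugate field is due to Refs. 13–14. The exponential weights in our proof are Davies' method for heat kernel bounds (Ref. 18); see Ref. 19 for such bounds with divergence-free drift. Lemma 3.1 is a weighted relative of Gaussian variance expansions (Ref. 20), and Section 5 uses a quantitative form of the Poincaré recurrence argument. Euler schemes with measurable drift and a fixed noise level are analyzed in Ref. 21. Here the noise must be small, and the constants must remain controlled as it vanishes.

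Section 2 collects facts about weak Jacobians and adjugates, and Section 3 proves the basic estimate. Sections 4 and 5 contain the convergence theorems. Section 6 gives examples.

## 2. Weak Jacobian and Orientation

The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm, $S(x,\rho)$ for an open ball, and $|B|$ for Lebesgue measure. The set $D_F$ of points where $F$ is differentiable has full measure, by the Rademacher theorem. The adjugate of a matrix $V$ satisfies $V\operatorname{adj}V=(\det V)I$. Constants implied by $O(\cdot)$ in step counts are absolute.

The weak Jacobian $WF(x)$ is the set of limits of $JF(x_i)$ with $x_i\in D_F$ and $x_i\to x$. It is nonempty, compact, and upper semicontinuous in $x$ (Ref. 1, Proposition 2.1). Its convex hull is the Clarke Jacobian $\partial F(x)$.

**Definition 2.1.** $WF(x)$ is *coherently oriented* if the determinants of its elements are all positive or all negative. In the first case, it is *positively oriented*.

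If $\partial F(x)$ is nonsingular, then $WF(x)$ is coherently oriented, because $\partial F(x)$ is connected. The converse fails (Example 6.1).

**Assumption 2.1.** For a given set $\Omega$, there are $\rho\in(0,\infty]$ and $L,C,\Delta$ such that, for all $x\in\Omega$ and $z,z'\in D_F\cap S(x,2\rho)$,

$$\|JF(z)\|\le L,\qquad \|JF(z)^{-1}\|\le C,\qquad 0<\det JF(z)/\det JF(z')\le\Delta. \tag{3}$$

We write $K=LC\Delta$, so that $K\ge1$.

**Proposition 2.1.** If $\Omega$ is compact and $WF(x)$ is coherently oriented for each $x\in\Omega$, then Assumption 2.1 holds.

**Proof.** Bounds of the form (3) hold for all matrices near the compact set $WF(x)$. By upper semicontinuity, they hold for $JF$ on a ball about $x$. Cover $\Omega$ by finitely many such balls, take the largest constants, and let $2\rho$ be a Lebesgue number of the cover. □

One may always take $\Delta\le(LC)^n$. If $\det JF$ is constant, then $\Delta=1$, however irregular $JF$ is.

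**Lemma 2.1.** If $F$ is Lipschitz on $R^n$ and $y\in R^n$, then $v=\operatorname{adj}JF\,y$ is divergence free, in the sense that

$$\int\langle v,\nabla\psi\rangle\,dx=0,\qquad\forall\psi\in W^{1,1}(R^n). \tag{4}$$

**Proof.** For smooth $F$ and $\psi\in C_c^\infty$, this is the Piola identity (Ref. 22, Section 8.1.4). The Jacobians of the mollifications of $F$ converge boundedly and almost everywhere to $JF$, so the identity passes to the limit. Finally, $v$ is bounded and $C_c^\infty$ is dense in $W^{1,1}$. □

**Lemma 2.2.** Suppose that $\|JF\|\le L$ and $\|\operatorname{adj}JF\|\le A$ on $D_F\cap S(x,2\rho)$, where $\rho<\infty$. Then there is an $L$-Lipschitz mapping $\tilde F$ on $R^n$ that equals $F$ on $S(x,\rho)$ and satisfies $\|\operatorname{adj}J\tilde F\|\le A$ on $D_{\tilde F}$. Every value of $\tilde F$ outside $S(x,\rho)$ is a value of $F$ outside $S(x,\rho)$.

**Proof.** Let $\Psi$ be the radial map about $x$ that fixes radii $r\le\rho$ and sends $r\ge\rho$ to $2\rho-\rho^2/r$. It is a $C^1$ diffeomorphism of $R^n$ onto $S(x,2\rho)$ with $\|J\Psi\|\le1$, and hence $\|\operatorname{adj}J\Psi\|\le1$. Take $\tilde F=F\circ\Psi$. □

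## 3. Perturbed Inexact Newton Iteration

**Algorithm 3.1.**

Step 0. The data are $z_0\in D_F$, a vector $y$, numbers $h\ne0$, $\sigma>0$, $\eta\ge0$, and an integer $N\ge2$.

Step 1. For $j=0,\dots,N-1$, choose $r_j$ with $\|r_j\|\le\eta\|y\|$, draw a standard Gaussian vector $\xi_j$, and put

$$z_{j+1}=z_j-h\operatorname{adj}JF(z_j)(y-r_j)+\sigma\xi_j. \tag{5}$$

The residual $r_j$ may depend measurably on the past in any way, and $\xi_j$ is independent of that past and of $r_j$. Almost surely, all iterates lie in $D_F$. Write

$$t_j=h\det JF(z_j),\qquad \tau_j=t_0+\dots+t_{j-1},\qquad\tau_0=0.$$

If $JF(z_j)$ is nonsingular, then (5) is (2) with $JF(z_j)s_j=-y+r_j$. A step therefore costs one Jacobian, one linear system, and one determinant.

**Theorem 3.1.** Let $\rho\in(0,\infty]$, and suppose that $\|JF\|\le L$ and $|h|\,\|\operatorname{adj}JF\|\,\|y\|\le a$ on $D_F\cap S(z_0,2\rho)$. Let $b>0$ satisfy

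$$16b\le\sigma,\qquad a^2\le b\sigma,\qquad \eta a\le b,\qquad N(b/\sigma)^2\ge n\log N,\qquad N(a+5b)<\rho. \tag{6}$$

Then, with probability at least $1-2N^{-n}$, we have for all $j\le N$

$$\|z_j-z_0\|\le N(a+5b),\qquad \|F(z_j)-F(z_0)+\tau_jy\|\le32LNb. \tag{7}$$

The Jacobians may be singular, and their determinants may change sign. The trivial bound on the drift contribution to the second expression in (7) is of order $LNa$, whereas (6) permits $b/a$ of order $(n\log N/N)^{1/4}$.

Two lemmas are needed. For a Lipschitz function $\phi$ on $R^n$, let $\langle\cdot,\cdot\rangle_\phi$ and $\|\cdot\|_\phi$ be the inner product and norm of $L^2(e^{-2\phi}dx)$. Put

$$\|\nabla^ku\|_\phi^2=\sum_{i_1,\dots,i_k}\|\partial_{i_1}\cdots\partial_{i_k}u\|_\phi^2,\qquad P_sg(x)=\mathbb E\,g(x+\sqrt s\,\xi),$$

where $\xi$ is standard Gaussian.

**Lemma 3.1.** If $\phi$ is $\beta$-Lipschitz and $g\in C_c^\infty$, then

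$$\sum_{k\ge0}\frac{\|\nabla^kP_1g\|_\phi^2}{2^kk!}\le e^{2\beta^2}\|g\|_\phi^2. \tag{8}$$

**Proof.** Every partial derivative $w$ of $P_sg$ solves $\partial_sw=\frac12\operatorname{div}\nabla w$ and has Gaussian decay, while $e^{-2\phi}$ grows at most exponentially. Integration by parts gives

$$\frac{d}{ds}\|w\|_\phi^2=-\|\nabla w\|_\phi^2+2\int w\langle\nabla w,\nabla\phi\rangle e^{-2\phi}dx\le-\tfrac12\|\nabla w\|_\phi^2+2\beta^2\|w\|_\phi^2.$$

Hence $E_k(s)=e^{-2\beta^2s}\|\nabla^kP_sg\|_\phi^2$ satisfies $E_k'\le-E_{k+1}/2$. For every $m$, the function $\sum_{k=0}^m(s/2)^kE_k(s)/k!$ is then nonincreasing, because the bound for its derivative telescopes. Compare its values at $s=0$ and $s=1$, and let $m\to\infty$. □

**Lemma 3.2.** Let $v$ be a Borel field satisfying (4) and $\|v\|\le\alpha\le1/4$. Let $\phi$ be $\beta$-Lipschitz with $\beta\le1/4$. Define

$$(Tg)(x)=e^{-\langle v(x),\nabla\phi(x)\rangle}\,(P_1g)(x+v(x)).$$

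Then

$$\|Tg\|_\phi\le\exp(2\beta^2+16\alpha^4)\,\|g\|_\phi. \tag{9}$$

**Proof.** Convergence of $g$ in $\|\cdot\|_\phi$ implies pointwise convergence of $P_1g$, by the Cauchy–Schwarz inequality. By Fatou's lemma, it therefore suffices to treat $g\in C_c^\infty$. Put

$$u=P_1g,\qquad\psi=\langle v,\nabla\phi\rangle,\qquad c_0=\|u\|_\phi,\qquad c_1^2=\sum_{k\ge1}\frac{\|\nabla^ku\|_\phi^2}{2^kk!},$$

$$w_1(x)=u(x+v(x))-u(x),\qquad w_2=w_1-\langle v,\nabla u\rangle.$$

For $|t|\le1/2$, we have $e^t\le2$, $|e^t-1|\le2|t|$, and $0\le e^t-1-t\le t^2$. Since $u$ is entire, its Taylor series and the Cauchy–Schwarz inequality give

$$\|w_1\|_\phi\le\sum_{k\ge1}\frac{\alpha^k}{k!}\|\nabla^ku\|_\phi\le(e^{2\alpha^2}-1)^{1/2}c_1\le2\alpha c_1,$$

$$\|w_2\|_\phi\le\sum_{k\ge2}\frac{\alpha^k}{k!}\|\nabla^ku\|_\phi\le(e^{2\alpha^2}-1-2\alpha^2)^{1/2}c_1\le2\alpha^2c_1.$$

Now expand $(Tg)^2=e^{-2\psi}(u+w_1)^2$ as

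$$u^2+(e^{-2\psi}-1+2\psi)u^2+\big[2u\langle v,\nabla u\rangle-2\psi u^2\big]+2uw_2+2(e^{-2\psi}-1)uw_1+e^{-2\psi}w_1^2.$$

The bracket multiplied by $e^{-2\phi}$ equals $\langle v,\nabla(u^2e^{-2\phi})\rangle$, whose integral vanishes by (4). Since $|\psi|\le\alpha\beta$, the other terms give

$$\begin{aligned}\|Tg\|_\phi^2&\le(1+4\alpha^2\beta^2)c_0^2+(4+16\beta)\alpha^2c_0c_1+8\alpha^2c_1^2\\&\le(1+\beta^2/4)c_0^2+8\alpha^2c_0c_1+c_1^2/2\\&\le(1+\beta^2/4+32\alpha^4)c_0^2+c_1^2.\end{aligned}$$

By (8), $c_0^2+c_1^2\le e^{2\beta^2}\|g\|_\phi^2$, and (9) follows. □

**Proof of Theorem 3.1.** If $\rho<\infty$, run the algorithm also for the mapping $\tilde F$ of Lemma 2.2, with the same $r_j$ and $\xi_j$. The two runs agree until they leave $S(z_0,\rho)$, and (7) for $\tilde F$ prevents that. So we may assume $\rho=\infty$. Set $JF=0$ off $D_F$, and rescale as follows:

$$\Phi(x)=\frac{F(z_0+\sigma x)-F(z_0)}{L\sigma},\qquad v(x)=-\frac h\sigma\operatorname{adj}JF(z_0+\sigma x)\,y,\qquad x_j=\frac{z_j-z_0}{\sigma},$$

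$$\alpha=a/\sigma,\qquad\omega=b/\sigma,\qquad\Lambda=N\omega^2.$$

Then $\Phi$ is 1-Lipschitz, $\|v\|\le\alpha$, and $v$ satisfies (4). By (6), $\alpha^2\le\omega\le1/16$ and $e^\Lambda\ge N^n$; in particular, $\Lambda\ge1$ and $N\ge256$. The recursion reads

$$x_{j+1}=x_j+v(x_j)+e_j+\xi_j,\qquad x_0=0,\qquad\|e_j\|\le\omega.$$

With $R=N(\alpha+5\omega)\le9N/16$, the assertion (7) becomes $\|x_j\|\le R$ and $\|Y_j\|\le32N\omega$, where

$$Y_j=\Phi(x_j)-\sum_{i<j}J\Phi(x_i)v(x_i).$$

(a) Let $\Sigma_j=\xi_0+\dots+\xi_{j-1}$. The submartingale $\exp(\|\Sigma_j\|^2/4N)$ has mean $2^{n/2}$ at $j=N$. By Doob's inequality,

$$\mathbb P\Big(\max_{j\le N}\|\Sigma_j\|>4N\omega\Big)\le2^{n/2}e^{-4\Lambda}\le e^{-\Lambda}.$$

Outside this event, $\|x_j\|\le R$ for all $j\le N$.

(b) Let $\mathcal A$ be the event that $\|x_j\|\le R$ and $\|Y_j\|>32N\omega$ for some $1\le j\le N$. Suppose first that all $e_j$ vanish. Fix a unit vector $p$, and put

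$$\beta=2\omega,\qquad\phi=\beta\langle p,\Phi\rangle,\qquad g=e^\phi1_{\{\|x\|\le R\}}.$$

With $\nabla\phi=\beta J\Phi^Tp$, the Markov property gives

$$\mathbb E\big[e^{\beta\langle p,Y_j\rangle};\ \|x_j\|\le R\big]=(T^jg)(0).$$

Let $\gamma$ be the standard Gaussian density. Since $\phi(x)\le\alpha\beta+\beta\|x-v(0)\|$ and $2\beta t\le t^2/2+2\beta^2$, every $f\ge0$ satisfies

$$(Tf)(0)\le e^{\alpha\beta}\|f\|_\phi\Big(\int\gamma(x-v(0))^2e^{2\phi}dx\Big)^{1/2}\le e^{2\alpha\beta+\beta^2}(2\pi)^{-n/4}\|f\|_\phi.$$

Here $2\alpha\beta+\beta^2\le\Lambda$. Moreover,

$$\|g\|_\phi^2=|S(0,R)|\le(2\pi eR^2/n)^{n/2}\le(2\pi)^{n/2}N^n,$$

and (9) bounds the norm of $T^{j-1}$ by $e^{24\Lambda}$. Thus $(T^jg)(0)\le N^{n/2}e^{25\Lambda}$, and Markov's inequality yields

$$\mathbb P\big(\langle p,Y_j\rangle>16N\omega,\ \|x_j\|\le R\big)\le N^{n/2}e^{-7\Lambda}.$$

The unit sphere has a $1/2$-net of at most $5^n$ points $p$, and $\|Y_j\|\le2\max_p\langle p,Y_j\rangle$ over this net. Since $5^nN^{n/2}\cdot N\le e^{2\Lambda}$, summation over $p$ and $j$ gives $\mathbb P(\mathcal A)\le e^{-5\Lambda}$.

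(c) For general $e_j$, let

$$\Xi=\exp\Big(-\sum_{j<N}\big(\langle e_j,\xi_j\rangle+\tfrac12\|e_j\|^2\big)\Big).$$

Under the probability measure $\Xi\,d\mathbb P$, the vectors $e_j+\xi_j$ are independent and standard Gaussian. The path then has the law considered in (b), so $\mathbb E[\Xi1_{\mathcal A}]\le e^{-5\Lambda}$. Successive conditioning gives $\mathbb E\,\Xi^{-1}\le e^{N\omega^2}=e^\Lambda$. Therefore,

$$\mathbb P(\mathcal A)\le\big(\mathbb E[\Xi1_{\mathcal A}]\ \mathbb E\,\Xi^{-1}\big)^{1/2}\le e^{-2\Lambda}.$$

Together with (a), this bounds the probability that (7) fails by $2e^{-\Lambda}\le2N^{-n}$. □

## 4. Global Inexact Newton Method

For $m\ge128$, let $\nu(m)=\lceil2m\log m\rceil$. Then

$$\nu(m)\ge m\log\nu(m),\qquad\nu(64m)\le128\,\nu(m). \tag{10}$$

If an algorithm below finds an exact solution, its sequence is continued as a constant.

**Lemma 4.1.** Let Assumption 2.1 hold. Run Algorithm 3.1 with $z_0=x\in\Omega\cap D_F$ and $y=F(x)\neq0$. Suppose that, for some $\lambda\in(0,1]$,

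$$\lambda/\Delta\le Nh\det JF(z)\le\lambda,\qquad\forall z\in D_F\cap S(x,2\rho).$$

Put $a=\lambda C\|y\|/N$ and $b=a/(64K)$, and suppose that

$$\eta\le1/(64K),\qquad\sigma\ge64Ka,\qquad N(b/\sigma)^2\ge n\log N,\qquad2Na<\rho. \tag{11}$$

Then, with probability at least $1-2N^{-n}$,

$$\|z_N-x\|\le2\lambda C\|y\|,\qquad\|F(z_N)\|\le\big(1-\lambda/(2\Delta)\big)\|y\|. \tag{12}$$

**Proof.** We have $|h|\,\|\operatorname{adj}JF\|\,\|y\|\le a$ on $D_F\cap S(x,2\rho)$, and (11) implies (6). When (7) holds, the iterates stay in this ball, so $\lambda/\Delta\le\tau_N\le1$. Also, $32LNb=\lambda\|y\|/(2\Delta)$. Hence

$$\|F(z_N)\|\le(1-\tau_N)\|y\|+\lambda\|y\|/(2\Delta),$$

and (12) follows. □

Our first convergence theorem concerns an iteration that never compares function values.

**Theorem 4.1.** Suppose that, on all of $D_F$,

$$\|JF\|\le L,\qquad\|JF^{-1}\|\le C,\qquad0<d/\Delta\le\det JF\le d.$$

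Let $K=LC\Delta$ and $N=\nu(n(64K)^4)$. Starting from any $x_0\in D_F$, let $x_{k+1}$ be the last iterate of Algorithm 3.1 with

$$z_0=x_k,\qquad y=F(x_k),\qquad h=\frac1{dN},\qquad\sigma=\frac{64KC\|y\|}N,\qquad\eta=\frac1{64K}.$$

Then $\{x_k\}$ converges almost surely to a solution $x^*$ of (1). With $\mu=1-1/(4\Delta)$,

$$\mathbb E\|F(x_k)\|\le\mu^k\|F(x_0)\|,\qquad\mathbb E\|x_k-x^*\|\le8C\Delta\mu^k\|F(x_0)\|.$$

**Proof.** Condition on the history up to $x_k$. Lemma 4.1 applies with $\rho=\infty$ and $\lambda=1$, because $b/\sigma=(64K)^{-2}$ and (10) holds. Since $\sigma\sqrt{Nn}\le Nb$, recursion (5) gives

$$\big(\mathbb E\|x_{k+1}-x_k\|^2\big)^{1/2}\le N(a+b)+\sigma\sqrt{Nn}\le2C\|y\|. \tag{13}$$

Thus $(\mathbb E\|F(x_{k+1})\|^2)^{1/2}\le3LC\|y\|$. By the Cauchy–Schwarz inequality, the event on which (12) fails contributes at most

$$3LC\|y\|(2N^{-n})^{1/2}\le\|y\|/(4\Delta)$$

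to $\mathbb E\|F(x_{k+1})\|$. The conditional mean of $\|F(x_{k+1})\|$ is therefore at most $\mu\|y\|$, which proves the first estimate. By (13), $\mathbb E\|x_{k+1}-x_k\|\le2C\mu^k\|F(x_0)\|$. Summation gives almost sure convergence and the second estimate. Finally, $F(x^*)=0$ by Fatou's lemma. □

The next algorithm needs no problem constants. It first tries the full step of Ref. 1. If that step is rejected, it tries longer and longer runs of Algorithm 3.1.

**Algorithm 4.1.**

Step 0. Choose $x_0\in D_F$, and begin with $k=0$.

Step 1. Terminate if $x_k$ solves (1).

Step 2. Choose $\eta_k\in(0,1/2]$ and $s_k$ with

$$x_k+s_k\in D_F,\qquad\|F(x_k)+JF(x_k)s_k\|\le\eta_k\|F(x_k)\|.$$

If $\|F(x_k+s_k)\|\le\frac12\|F(x_k)\|$, put $x_{k+1}=x_k+s_k$ and go to Step 4.

Step 3. For $q=2,4,8,\dots$, run Algorithm 3.1 with $z_0=x_k$, $y=F(x_k)$, and

$$N=\nu(nq^6),\qquad h=\frac1{qN\det JF(x_k)},\qquad\sigma=\frac{q\|s_k\|}N,\qquad\eta=\frac1q.$$

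Let $x_{k+1}$ be the first output $z_N$ such that

$$\|z_N-x_k\|\le\|s_k\|,\qquad\|F(z_N)\|\le(1-q^{-2})\|F(x_k)\|. \tag{14}$$

Step 4. Increase $k$ by one and return to Step 1.

When $JF(x_k)$ is nonsingular, a residual drawn uniformly from the ball of radius $\eta_k\|F(x_k)\|$ gives an admissible $s_k$ almost surely. Of semismoothness at a solution $x^*$, we use only its standard consequence (Ref. 3)

$$F(x)-JF(x)(x-x^*)=o(\|x-x^*\|),\qquad x\in D_F,\ x\to x^*. \tag{15}$$

**Theorem 4.2.** Let Assumption 2.1 hold on $\Omega=\{x:\|F(x)\|\le\|F(x_0)\|\}$. This is the case if $\Omega$ is bounded and $WF$ is coherently oriented at each of its points. Put

$$Q=\max\{96K,\ 3\Delta C\|F(x_0)\|/\rho\}.$$

Then Algorithm 4.1 has the following properties.

(a) Almost surely, every iteration is completed, and $\{x_k\}$ converges R-linearly to a solution $x^*$ of (1).

(b) For $0<\epsilon\le1/2$, the expected number of Newton steps, including those of all runs in Step 3, until $\|F(x_k)\|\le\epsilon\|F(x_0)\|$ is

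$$O\big(nQ^8\log(nQ)\log(1/\epsilon)\big).$$

(c) If (15) holds at $x^*$ and $\eta_k\to0$, then Step 3 is entered only finitely often, and the convergence is Q-superlinear.

**Proof.** The residual norms decrease, so $x_k\in\Omega$. With $y=F(x_k)$, Step 2 and (14) give

$$\|y\|/(2L)\le\|s_k\|\le\tfrac32C\|y\|,\qquad\|x_{k+1}-x_k\|\le\|s_k\|. \tag{16}$$

Consider a run with $q\ge Q$. Let $\kappa\in[1,\Delta]$ be the supremum of $\det JF(z)/\det JF(x_k)$ over $z\in D_F\cap S(x_k,2\rho)$. The first hypothesis of Lemma 4.1 holds with $\lambda=\kappa/q$. By (16),

$$\frac{q^2}{2K}\le\frac\sigma a=\frac{q^2\|s_k\|}{\kappa C\|y\|}\le\frac32q^2.$$

Hence $\sigma\ge64Ka$ and $b/\sigma\ge1/(96Kq^2)\ge q^{-3}$. Also, $\eta\le1/(64K)$ and $2Na\le2\Delta C\|y\|/q<\rho$. In view of (10), all of (11) holds. Furthermore,

$$2\lambda C\|y\|\le4K\|s_k\|/q\le\|s_k\|,\qquad\lambda/(2\Delta)\ge q^{-2},$$

so (12) implies (14). Given the past, the run thus fails with probability at most $2N^{-n}\le2^{-8}$.

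It follows that Step 3 terminates almost surely. Let $q_*<2Q$ be the first power of two that is at least $Q$. By (10), doubling $q$ multiplies the length of a run by at most $2^7$. The conditional expected number of steps in one iteration is therefore $O(nQ^6\log(nQ))$.

With conditional probability at least $1/2$, the iteration ends in Step 2 or with $q\le q_*$. In either case, it multiplies $\|F\|$ by at most $1-1/(4Q^2)$. Consequently,

$$\mathbb E\|F(x_k)\|\le\mu^k\|F(x_0)\|,\qquad\mu=1-1/(8Q^2).$$

By Markov's inequality and the Borel–Cantelli lemma, $\|F(x_k)\|\to0$ R-linearly almost surely. Then (16) proves (a). The expected number of iterations in (b) is at most

$$\sum_k\min\{1,\mu^k/\epsilon\}=O(Q^2\log(1/\epsilon)).$$

Multiplication by the bound for one iteration proves (b).

For (c), put $\delta_k=\|x_k-x^*\|$. By (15), $\|F(x_k)\|\ge\delta_k/C-o(\delta_k)$, and

$$\|x_k+s_k-x^*\|\le C\|F(x_k)-JF(x_k)(x_k-x^*)\|+CL\eta_k\delta_k=o(\delta_k).$$

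Hence $\|F(x_k+s_k)\|=o(\|F(x_k)\|)$, and the full step is accepted for all large $k$. □

**Corollary 4.1.** If $F(x^*)=0$ and $WF(x^*)$ is coherently oriented, then the conclusions of Theorem 4.2 hold, with limit $x^*$ and local constants, for every $x_0\in D_F$ sufficiently close to $x^*$.

**Proof.** Choose $r>0$ so that (3) holds on $S(x^*,3r)$. Reshetnyak's theorem (Ref. 23, Theorem I.4.1) states that a nonconstant continuous mapping of class $W^{1,n}_{\rm loc}$ on a domain has discrete fibers if $\|JF\|^n\le c\det JF$ almost everywhere for some constant $c$. After a reflection of the range if necessary, it applies here with $c=(LC)^n$. So we may shrink $r$ until $x^*$ is the only zero in the closed ball of radius $r$.

Let $m>0$ be the minimum of $\|F\|$ on $r/2\le\|x-x^*\|\le r$. Suppose that $\|x_0-x^*\|<r/2$ and $\|F(x_0)\|<\min\{m,r/(3C)\}$. By (16) and induction, each step has length at most $r/2$, and each iterate lies in $S(x^*,r/2)$. Assumption 2.1 holds on this ball with $\rho=r$, and the proof of Theorem 4.2 applies. □

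**Remark 4.1.** Suppose instead, as in Ref. 1, that $F$ is semismooth at $x^*$ and $WF(x^*)$ is nonsingular. The estimates in the proof of (c) show that the full step is always accepted near $x^*$ when the $\eta_k$ are small enough. In that case, Algorithm 4.1 reduces to Algorithm 3.2 of Ref. 1, and orientation plays no role.

## 5. Folds and Singular Jacobians

When $\det JF$ changes sign, $\|F\|$ can have local minima that are not solutions. Theorem 3.1 remains valid, but $\tau_j$ is no longer monotone. We show that the iterates nevertheless cannot stay long in a set of finite volume.

Fix $x_0\in D_F$ with $y_0=F(x_0)\ne0$ and $d_0=\det JF(x_0)>0$. Let $p=y_0/\|y_0\|$, and let $\Pi$ be the orthogonal projection onto $p^\perp$. For $\epsilon>0$, let $U$ be the set of points at distance less than $8\epsilon$ from the segment $[0,y_0]$, and put $G=F^{-1}(U)$.

**Assumption 5.1.**

(i) $G\subset S(x_0,\rho)$ for some finite $\rho$, and $\|JF\|\le L$ and $\|\operatorname{adj}JF\|\le A$ on $D_F\cap S(x_0,2\rho)$.

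(ii) $\det JF(z)\ge d>0$ whenever $z\in D_F$ and $\|F(z)-y_0\|<8\epsilon$.

(iii) $\|F(x_0+JF(x_0)^{-1}\zeta)-y_0-\zeta\|\le\epsilon/(2n)$ whenever $\|\zeta\|\le2\epsilon$.

**Proposition 5.1.** Suppose that $F$ is proper, that is, $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Suppose also that $WF(z)$ is positively oriented for every $z\in F^{-1}(y_0)$. Then Assumption 5.1 holds for all sufficiently small $\epsilon$, with $\rho,L,A,d$ independent of $\epsilon$.

**Proof.** Properness gives (i), and differentiability at $x_0$ gives (iii). If no $d$ satisfied (ii) for small $\epsilon$, there would be $z_i\in D_F$ with $F(z_i)\to y_0$ and $\det JF(z_i)<1/i$. Along a subsequence, $z_i\to z\in F^{-1}(y_0)$ and $JF(z_i)\to V\in WF(z)$ with $\det V\le0$. This is impossible. □

In particular, if $F$ is proper and $\det JF$ is bounded below by a positive constant outside a compact set, then any $x_0\in D_F$ of sufficiently large norm will do. This is a Lipschitz counterpart of the hypothesis in Ref. 15. Define

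$$Z=\int_{\zeta'\in p^\perp,\ \|\zeta'\|\le\epsilon}e^{-2n\|\zeta'\|/\epsilon}d\zeta',\qquad W=\frac1Z\int_Ge^{-2n\|\Pi F(x)\|/\epsilon}dx.$$

Under (i), $W\le|G|/Z<\infty$.

**Algorithm 5.1.**

Step 0. Choose $\theta>0$ and $N\ge3$. Draw $t$ uniformly from $[-\epsilon,\epsilon]$. Independently, draw $\zeta'\in p^\perp$ with density $Z^{-1}e^{-2n\|\zeta'\|/\epsilon}$ on $\|\zeta'\|\le\epsilon$. Put $z_0=x_0+JF(x_0)^{-1}(\zeta'+tp)$.

Step 1. Run Algorithm 3.1 from $z_0$ with $y=p$, $\eta=0$, $h=\theta/N$, and $\sigma=3A\theta N^{-3/4}$.

Step 2. Return the first iterate with $\|F(z_j)\|\le3\epsilon$, if there is one.

**Theorem 5.1.** Let Assumption 5.1 hold, and let $\Gamma=1+LA\theta/\epsilon$. If

$$N\ge(384\,n\Gamma)^4\log^2N, \tag{17}$$

then Algorithm 5.1 returns a point with probability at least

$$1-5\sqrt{d_0W/(d\theta)}-2N^{-n}.$$

This probability can be made arbitrarily close to one by choosing first $\theta$ and then $N$ large.

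**Proof.** Replace $F$ by the mapping of Lemma 2.2 centered at $x_0$. This changes neither $G$ nor $F$ on $G$, and the two runs agree as long as they remain in $G$. The successful runs found below remain in $G$ until they succeed. We may therefore assume that the bounds $L$ and $A$ are global.

(a) *The function values stay near a line.* Put $a=A\theta/N$ and $b=\sigma(n\log N/N)^{1/2}$. Then $a/\sigma=N^{-1/4}/3$, and (17) implies (6) with $\rho=\infty$. It also gives

$$32LNb=96LA\theta N^{-1/4}(n\log N)^{1/2}\le\epsilon/4,\qquad|t_j|\le hLA\le\epsilon/4. \tag{18}$$

Let $B_0$ be the support of the law of $z_0$. By (iii), $\|F-y_0\|\le7\epsilon/4$ on $B_0$. Apply Theorem 3.1 conditionally on $z_0$. On an event $\mathcal G$ of probability at least $1-2N^{-n}$,

$$\|F(z_j)-(\|y_0\|-\tau_j)p\|\le2\epsilon,\qquad\forall j\le N. \tag{19}$$

(b) *The iterates do not return to $B_0$.* Suppose that $\mathcal G$ occurs. If $0\le\tau_j\le5\epsilon$, then (19) and (ii) give $t_j\ge hd$. So $\tau_j$ increases from zero by at least $hd$ per step until it exceeds $4\epsilon$. By (18), it then stays above $4\epsilon$. In particular, $\tau_j\ge0$ for all $j$.

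By (19), $z_j\in B_0$ forces $\tau_j<4\epsilon$. Since $hd\le hLA\le\epsilon/4$, we obtain

$$\sum_{j<N}\mathbb P(z_j\in B_0)\le1+\frac{4\epsilon}{hd}+2N^{1-n}\le\frac{5\epsilon}{hd}. \tag{20}$$

(c) *The iterates leave $G$.* Let $\phi=n\|\Pi F\|/\epsilon$ and $v=-h\operatorname{adj}JF\,p$. Since $JF\,v$ is parallel to $p$, we have $\langle v,\nabla\phi\rangle=0$ almost everywhere. On the set $\{\Pi F=0\}$, this holds because $\nabla\phi=0$ almost everywhere there.

After rescaling by $\sigma$, the operator of Lemma 3.2 is thus the transition operator

$$Tf(x)=\mathbb E f(x+v(x)+\sigma\xi)$$

of the iteration, with $\alpha=N^{-1/4}/3$ and $\beta=nL\sigma/\epsilon\le3n\Gamma N^{-3/4}$. Its norm on $L^2(e^{-2\phi}dx)$ is at most $M=\exp(2\beta^2+16\alpha^4)$. By (17), $M^N\le e^{1/5}$.

Write the density of $z_0$ as $ge^{-2\phi}$. By Step 0 and (iii),

$$0\le g\le\frac{e\,d_0}{2\epsilon Z}\,1_{B_0}. \tag{21}$$

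If $T^*$ is the adjoint of $T$, then $\mathbb Ef(z_j)=\langle T^{*j}g,f\rangle_\phi$. Put

$$u_k=\sum_{j=0}^kM^{-j}T^{*j}g,\qquad u_{-1}=0.$$

Since $u_k-g=M^{-1}T^*u_{k-1}$, we have $\|u_k-g\|_\phi\le\|u_{k-1}\|_\phi$. For $k<N$, (20) and (21) now give

$$\|u_k\|_\phi^2-\|u_{k-1}\|_\phi^2\le2\langle u_k,g\rangle_\phi\le2\sum_{j<N}\mathbb E\,g(z_j)\le\frac{5e\,d_0}{Zhd}.$$

Sum over $k$, and use $\|1_G\|_\phi^2=ZW$. This yields

$$\sum_{j<N}\mathbb P(z_j\in G)\le M^N\langle u_{N-1},1_G\rangle_\phi\le e^{1/5}\Big(\frac{5eNd_0W}{hd}\Big)^{1/2}\le5N\Big(\frac{d_0W}{d\theta}\Big)^{1/2}.$$

Hence the probability that $z_0,\dots,z_{N-1}$ all lie in $G$ is at most $5\sqrt{d_0W/(d\theta)}$.

(d) *Conclusion.* Suppose that $\mathcal G$ occurs and that some $z_j$ lies outside $G$. Since $\tau_j\ge0$, (19) forces $\tau_j>\|y_0\|$. Let $i$ be the first index with $\tau_i>\|y_0\|$. By (18) and (19), $\|F(z_i)\|\le9\epsilon/4$, and $z_0,\dots,z_i$ all lie in $G$. The run therefore succeeds. □

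In general, the estimate $W\le|G|/Z$ is of order $\epsilon^{1-n}$. The exponential dependence on $n$ disappears under the following conditions, which still allow both signs of the determinant.

**Corollary 5.1.** Let Assumption 5.1 hold with $\epsilon\le\|y_0\|$. Suppose that every point of $U$ has at most $m$ preimages, and that

$$\|JF^{-1}\|\le C,\qquad0<d_1\le|\det JF|\le\Delta d_1\qquad\text{on }D_F\cap S(x_0,2\rho).$$

Put $H=nmLC\Delta^2\|y_0\|/\epsilon$. Then the parameters of Algorithm 5.1 can be chosen so that $N=O(H^4\log^2H)$ and a point is returned with probability at least $1/2$.

**Proof.** We may take $A=C\Delta d_1$ and $d=d_1$, so that $d_0/d\le\Delta$. Under the probability density proportional to $e^{-2n\|\zeta'\|/\epsilon}$ on all of $p^\perp$, the mean of $\|\zeta'\|$ is $(n-1)\epsilon/(2n)<\epsilon/2$. By Markov's inequality, the integral of $e^{-2n\|\zeta'\|/\epsilon}$ over $p^\perp$ is at most $2Z$. The area formula gives

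$$W\le\frac{m}{d_1Z}\int_Ue^{-2n\|\Pi w\|/\epsilon}dw\le\frac{2m(\|y_0\|+16\epsilon)}{d_1}\le\frac{34m\|y_0\|}{d_1}.$$

Take $\theta=400\Delta\cdot34m\|y_0\|/d_1$. Then the failure probability is at most $1/4+2N^{-n}$. Also, $n\Gamma=O(H)$, so (17) can be met with the stated $N$. □

## 6. Examples

**Example 6.1.** Identify $R^2$ with the complex plane, and consider the classical spiral map

$$F(z)=z\exp(2i\log|z|),\qquad F(0)=0.$$

In the orthonormal polar frames at $z$ and $F(z)$,

$$F(z)=\begin{pmatrix}|z|\\0\end{pmatrix},\qquad JF(z)=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

Thus $L=C=1+\sqrt2$ and $\Delta=1$, and Theorems 4.1 and 4.2 apply.

In contrast, a full Newton step doubles $|z|$. With forcing terms below the bound $1/((2+L)C)$ of Ref. 1, a full inexact step multiplies $|z|$ by at least $5/3$. So Algorithm 3.2 of Ref. 1 diverges from every $z\ne0$, whatever admissible perturbations it uses.

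Moreover, $JF(e^{-\pi/2}z)=-JF(z)$, so $0\in\partial F(0)$. For every $c\neq0$, the origin is a Clarke stationary point of $\|F-c\|$ and is not a solution. Theorems 4.1 and 4.2 apply to $F-c$ as well.

**Example 6.2.** This example illustrates the choice of step lengths. Let

$$F(x)=x+\psi(x_1)w,\qquad w=(1/2,-5)^T,$$

where $\psi$ is a periodic sawtooth with slopes $\pm1$ and $\psi(0)=0$. When the period is small, $F$ is uniformly close to the identity. Its two Jacobians $V_\pm=I\pm we_1^T$ have determinants $3/2$ and $1/2$ and occupy equal volumes. We have

$$\tfrac12(V_+^{-1}+V_-^{-1})=I+\tfrac23we_1^T,\qquad\tfrac12(\operatorname{adj}V_++\operatorname{adj}V_-)=I.$$

For $y=(1,1)^T$, the unweighted mean $\bar s$ of the two Newton directions satisfies $\langle y,\bar s\rangle=1$. It is thus an ascent direction for the identity map at $y$. The mean weighted by the determinants is exactly $-y$.

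**Example 6.3.** Let $\psi$ be continuous, with $\psi(0)=0$, slope $-1$ on $[2,3]$, and slope $1$ elsewhere. Put

$$F(x)=(\psi(x_1),x_2,\dots,x_n)^T.$$

The norm $\|F\|$ has a strict local minimum of value one at $(3,0,\dots,0)^T$. This point lies between $x_0=(6,0,\dots,0)^T$ and the only solution, and Assumption 2.1 fails on the initial level set. Nevertheless, Assumption 5.1 holds for every $\epsilon\le1/4$, and Corollary 5.1 applies with $L=C=\Delta=1$ and $m=3$.
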